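# The Price of Queue State Misalignment in Contextual Queueing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual queueing bandits, a learner and an oracle serve jobs in different orders and so come to hold different jobs. Existing analyses control this *queue state misalignment* by waiting for the queue to empty, which requires traffic slack. We ask what misalignment costs when the queue need never empty. With one server, where order is the only decision, the cost is the square root of the oracle's current backlog. For arbitrary arrival times and contexts fixed in advance, our algorithm, CQB-Descent, keeps the expected queue length in every round within a factor $1+\delta$ of the oracle's, plus $\widetilde{\mathcal O}(d/\delta)$. With a matching lower bound, this shows that the minimax queue length regret is $\widetilde\Theta(\sqrt{dq})$ when the oracle's expected queue length is at most $q$ and $q\gtrsim d^2$. For any finite class $\mathcal F$ of rate functions, $\log|\mathcal F|$ replaces $d$ and the horizon disappears from the upper bound. With $K\ge2$ servers, such a guarantee is impossible: the oracle can hold at most one job in expectation while the learner holds $T^{1/2-1/(2K)-o(1)}$. It is restored, for the same algorithm, once the oracle is slowed by a factor $1-\delta$.

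## 1 Introduction

Schedulers in computing clusters and model-serving platforms choose the next job from features that only hint at how long it will take. The relation between features and service rates has to be learned while the system runs. These choices matter most during bursts and overloads, when the backlog is large and may not clear for a long time.

Queueing bandits (Krishnasamy et al., 2016) measure the cost of such learning by *queue length regret*, the expected excess of the learner's queue over that of an oracle that knows the rates. Bae, Kang, and Lee (2026) extended the model to jobs with individual contexts. They identified its central difficulty as *queue state misalignment*: the two policies serve jobs in different orders, so they face different sets of jobs. Their policy-switching argument charges each mistake until the queue next empties. This analysis and its successors need traffic slack to make the queue empty often. Without slack, the argument gives $\widetilde{\mathcal O}(\sqrt T)$ regret, however short the oracle's queue may be.

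One detail of that argument suggests that more is true. Their Lemma 4.1 shows that a mistake changes the final queue length by $-1$, $0$, or $1$, and their regret bound discards the value $-1$. This value has a meaning. A learner that serves a slow job too early has done work that the oracle must still do, and it catches up when the oracle reaches that job. We therefore ask:

> *If this repayment is counted, can queue length regret be bounded by the oracle's current queue length, with no assumption on the load?*

The answer is yes for the choice of job and no for the choice of server. Our contributions are as follows.

- We give a regret decomposition for policies whose job indices never increase (Lemma 4.1). It charges an overestimated index only for work that the oracle has *still not done* at time $T$. Monotonicity matters: without it, arbitrarily small departure rate gaps can double the queue.

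- We propose CQB-Descent, a reduction to online regression. For one server and any input fixed in advance, it satisfies
$$\mathbb E[Q(T)]\le(1+\delta)\,\mathbb E[Q^*(T)]+\widetilde{\mathcal O}(d/\delta)\qquad\text{for every }T$$
(Theorem 5.4). Tuning it to a bound $q\ge\mathbb E[Q^*(T)]$ gives regret $\widetilde{\mathcal O}(\sqrt{dq}+d)$, and $\sqrt{dq}$ is optimal (Theorem 7.1). The result holds for general function classes and has no dependence on the number of jobs to choose from.

- For $K\ge2$ servers, every policy has regret $T^{1/2-1/(2K)-o(1)}$ or more on some instance with $\mathbb E[Q^*(T)]\le1$ (Theorem 7.2). Against an oracle with rates multiplied by $1-\delta$, however, CQB-Descent again has ratio $1+\delta$ (Theorem 6.2).

- For obliviously chosen adversarial contexts with traffic slack $\epsilon$, we obtain regret $\mathcal O(d\log T\cdot\log(2/\epsilon)/\epsilon)$ for fixed $K$ and parameter radius (Corollary 6.3). This improves the bound $\mathcal O(d^2\log^2T/\epsilon^{1.5}+d\log T/\epsilon^2)$ of Bae, Kang, and Lee (2026) in each of $d$, $T$, and $\epsilon$.

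Here $\widetilde{\mathcal O}$ hides logarithms of $T$, $K$, $q$, $1/\delta$, and the inverse of the smallest service rate. In particular, the bounds for CQB-Descent have no polynomial dependence on the logistic curvature constant $\kappa$.

## 2 Related Work

**Queueing Bandits.** The closest work is Bae, Kang, and Lee (2026). For i.i.d. contexts, Bae and Lee (2026a) improve its rate to the optimal $\widetilde{\mathcal O}(T^{-1/2})$. Bae and Lee (2026b) attain this rate without a known horizon and under a weaker slack condition, and Choi et al. (2026) treat nonpreemptive service. These results require load below capacity. Our bounds do not decay with $T$, so they complement these rates in the stable i.i.d. regime.

Krishnasamy et al. (2018) use work conservation to obtain constant regret for the $c\mu$ rule in a stable single-server queue with finitely many classes. For adversarial service without contexts, Krishnakumar and Sinha (2025) and Lee and Kim (2026) give bounds that grow polynomially in $T$. We know of no earlier square-root bound in terms of the oracle's current queue length.

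**Scheduling with Unknown Job Sizes.** Merlis et al. (2023) learn the mean sizes of finitely many job types in a single batch. With arbitrary arrivals and no size information, a constant competitive ratio for flow time is impossible (Motwani et al., 1994). It becomes possible with extra speed (Kalyanasundaram and Pruhs, 2000) or with predictions of bounded distortion (Azar et al., 2021). The benchmark in these three works knows realized sizes, whereas ours knows only rates. We borrow speed augmentation from this literature.

**Contextual Bandits and Index Policies.** Our randomization adapts inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) to a sequence of serve-or-postpone decisions, each resembling apple tasting (Helmbold et al., 2000). The use of log-loss regression to handle small rates follows Foster and Krishnamurthy (2021). The running minimum of an index is the prevailing charge of Weber (1992), and Bae and Lee (2026b) also use nested confidence intervals. Our prices are dual variables, as in dual fitting for flow time (Anand et al., 2012). Coupling queues through job sizes is standard and appears in Choi et al. (2026).

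## 3 Problem Setting

There is one queue and there are $K$ servers. Job $j$ has a release round $r_j$ and a context $x_j$, which the learner sees at release. We number jobs so that $r_1\le r_2\le\cdots$, and finitely many are released per round. In round $t$, the learner matches one waiting job $j_t$ with a server $k_t$. The job departs, written $D(t)=1$, with conditional probability $\mu_t:=p_{j_tk_t}$, where
$$p_{jk}:=f^*(x_j,k),\qquad p_j:=\max_{k\in[K]}p_{jk},$$
and $f^*$ is unknown. Otherwise the job stays in the queue. Let $Q(t)$ be the number of waiting jobs at the start of round $t$.

The oracle $\pi^*$ serves a pair with the largest rate in its own queue, and its queue length is $Q^*(t)$. Queue length regret is
$$R_T=\mathbb E[Q(T)-Q^*(T)].$$
For $s\in[0,1)$, let $Q_s^*(t)$ be the oracle's queue length when all its rates are multiplied by $1-s$. Thus $Q_0^*=Q^*$.

In the *logistic model* of Bae, Kang, and Lee (2026), $f^*(x,k)=(1+e^{-x^\top\theta_k^*})^{-1}$, where $\|x\|_2\le1$ and $\theta_k^*\in\Theta:=\{\theta\in\mathbb R^d:\|\theta\|_2\le S\}$. We work under the following more general assumptions. Throughout, sums over $t$ run over $1,\dots,T-1$, and sums over $j$ run over jobs released before round $T$.

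**Assumption 3.1.** The input $(r_j,x_j)_{j\ge1}$ is arbitrary but fixed in advance.

**Assumption 3.2.** All rates satisfy $p_{jk}\ge p_{\min}$ for a known $p_{\min}>0$.

**Assumption 3.3.** A predictor computes a function $\hat f_t$ with values in $[0,1]$ from the outcomes before round $t$. Let
$$h_t:=\Big|\sqrt{\hat f_t(x_{j_t},k_t)}-\sqrt{\mu_t}\Big|,$$
with $h_t=\mu_t=0$ in idle rounds. Under every policy, $\mathbb E\sum_t h_t^2\le\mathsf{Est}_T$, where $\mathsf{Est}_T\ge1$.

By conditioning, Assumption 3.1 covers any random input that does not react to the service outcomes or the learner's decisions. It places no restriction on the load. In the logistic model, Assumption 3.2 holds with $\log(1/p_{\min})\le S+1$. Lemma 5.1 verifies Assumption 3.3.

## 4 Challenges and New Techniques

**Small Gaps Are Not Enough.** Earlier analyses bound the *departure rate gap*, the difference between the best rate in the learner's queue and the rate it selects. One might hope that uniformly small gaps force $\mathbb E[Q(T)]/\mathbb E[Q^*(T)]$ to be close to one. This fails even for $K=1$.

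Fix $m$, put $a_i=\frac14+\frac{i}{4m}$ for $i=0,\dots,m$, and let $n\to\infty$ along multiples of $4m$. Batch $i$ consists of $a_in$ jobs of rate $a_i$, so it needs $n+o(n)$ attempts by the law of large numbers. Release batch $0$ in round $1$, release batch $i\ge1$ in round $(i-1)n+1$, and let $T=mn+1$.

A policy that serves the batches in order stays about one batch behind the arrivals. With probability tending to one, all its gaps are at most $1/(2m)$. Yet it ends with batch $m$, which has $n/2$ jobs, while the oracle ends with batch $0$, which has $n/4$ jobs, both up to $o(n)$. Small ordering errors have accumulated along a chain.

**Aligning Queue States via Prices.** To rule out such chains, we consider *descending policies*. Such a policy keeps an index $U_{jk}\in[0,1]$ for each waiting job and each server, and never increases it. Whenever the queue is nonempty, it serves a pair whose index is the largest at that moment.

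Let $L_t$ be the index served in round $t$, with $L_t=0$ in idle rounds. Let $U_j$ be the value of $\max_kU_{jk}$ when job $j$ departs, or at the end of round $T-1$ if it has not departed. Define the *price* of round $t$ and the *shortfall* of job $j$ by
$$\ell_t:=\min_{t\le i<T}L_i,\qquad \Phi_j:=(1-U_j/p_j)^+.$$

We couple the learner with the slowed oracle job by job. Draw independent sizes $G_j\sim\mathrm{Geom}(p_j)$ on $\{1,2,\dots\}$. In both systems, job $j$ departs at its $G_j$-th *effective* attempt.

- An attempt by the learner on $(j,k)$ is effective with probability $p_{jk}/p_j$, decided by a fresh coin. Let $I_t$ indicate an ineffective attempt in round $t$.
- The oracle's attempt in round $t$ is effective if $\xi_t=1$, where the $\xi_t\sim\mathrm{Bern}(1-s)$ are independent of everything else.

By memorylessness, both systems have the correct laws. Let $N_j$ and $N_j^*$ count their effective attempts on job $j$ before round $T$. A round $t<T$ is *misaligned* if the learner makes its $n$-th effective attempt on a job $j$ in that round and $n>N_j^*$. Let $\mathcal M$ be the set of these rounds.

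**Lemma 4.1.** *For every descending policy and every $s\in[0,1)$,*
$$\mathbb E[Q(T)-Q_s^*(T)]\le\underbrace{\mathbb E\sum_j\Phi_j}_{=:B_1}+\underbrace{\mathbb E\sum_{t\in\mathcal M}(L_t-\mu_t)^+}_{=:B_2}+\underbrace{\mathbb E\sum_t\ell_t(I_t-s)}_{=:B_3}.$$
*Moreover, $\mathbb E\sum_{t\in\mathcal M}\mu_t\le\mathbb E[Q_s^*(T)]$, and every job served in a misaligned round is in the oracle's queue in round $T$.*

The proof is in Appendix A. Term $B_1$ pays for indices that are too low, $B_2$ for indices that are too high, and $B_3$ for capacity lost on inferior servers. The sum in $B_2$ covers only work that remains in the oracle's queue, because every other overestimate has been repaid. When $K=1$ and $s=0$, we have $B_3=0$.

A small change to the optimistic algorithm CQB-Opt of Bae, Kang, and Lee (2026) already takes advantage of this.

**Proposition 4.2.** *Consider the logistic model with $K=1$, fixed $S$, and at most one arrival per round. Run CQB-Opt with failure probability $1/T$, but index each job by the minimum of $1$ and all its upper confidence bounds since release. Then*
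$$R_T\le1+\mathcal O\Big(d\log T\sqrt{\mathbb E[Q^*(T)]}\Big).$$

This policy needs no knowledge of the load. However, its dependence on $d$ is too large by a factor $\sqrt d$, and the hidden constant is exponential in $S$. The next section removes both losses.

## 5 Square-Root Regret for a Single Server

**Idea and Outline.** Optimism makes $B_1$ vanish by never underestimating a job. We instead allow some underestimates and make each one informative in expectation. Before lowering an index, we give the pair a small chance of being served. If the reduction would be wrong, then the predictor is wrong about this pair, and serving it uses up part of the predictor's error budget. We choose the chance so that $B_1=\mathcal O(\mathsf{Est}_T/\eta)$, while exploration costs $\widetilde{\mathcal O}(\eta)$ per job. By Lemma 4.1, that cost is paid only for jobs in the oracle's queue.

**Algorithm.** We state the algorithm for general $K$. Indices carry over from one round to the next.

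> **Algorithm 1: CQB-Descent**
>
> **Input:** $\eta\in(0,1/40]$ and a predictor.
>
> **For** $t=1,2,\dots$:
>
> 1. Set $U_{jk}\leftarrow1$ for each new job $j$ and each $k\in[K]$. If the queue is empty, skip the round.
> 2. Repeat the following *trial* until a pair is selected.
>    - Take a waiting pair $(j,k)$ with the largest index, breaking ties by a fixed rule.
>    - Set $g\leftarrow\big(e^{-\eta}\sqrt{U_{jk}}-\sqrt{\hat f_t(x_j,k)}\big)^+$.
>    - With probability $\eta^2/(\eta^2+g^2)$, select $(j,k)$. Otherwise *mark it down*: $U_{jk}\leftarrow e^{-2\eta}U_{jk}$.
> 3. Serve the selected pair, observe $D(t)$, and update the predictor.

Each trial selects a pair with probability at least $\eta^2/(1+\eta^2)$, so step 2 ends almost surely. The algorithm is a descending policy. A standard Bayesian predictor suffices (Kakade and Ng, 2004; Foster et al., 2018).

**Lemma 5.1.** *The posterior mean under a uniform prior satisfies Assumption 3.3 for every $T$. If $f^*$ lies in a known finite class $\mathcal F$, one can take $\mathsf{Est}_T=1+\log|\mathcal F|$. In the logistic model, one can take $\mathsf{Est}_T=1+Kd\log(1+2ST)$.*

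**Regret Analysis.** Write
$$\Lambda:=\log\frac1{\eta p_{\min}},\qquad\gamma:=8K\eta\Lambda.$$
Since $\Lambda\ge\log40$, we have $\gamma\ge21\eta$. For a target accuracy $\delta\in(0,1)$, we use
$$\eta=\frac{1}{2A\log(A/p_{\min})},\qquad A:=\frac{120K}{\delta}.\tag{1}$$
With this choice, $2\log y\le y$ gives $\Lambda\le2\log(A/p_{\min})$, and hence $\gamma\le\delta/15$.

The next two lemmas hold for all $K$ and all $\eta\le1/40$. The first controls underestimation.

**Lemma 5.2.** *Algorithm 1 satisfies $B_1\le2\,\mathsf{Est}_T/\eta$.*

The second splits overestimation into a rounding error, a prediction error, and an exploration cost that is independent of the oracle.

**Lemma 5.3.** *Algorithm 1 can be realized together with variables $Z_t\ge0$ and $Y_j\ge0$ such that*
$$(L_t-\mu_t)^+\le10\eta\mu_t+\frac{3h_t^2}{\eta}+Z_t,\qquad\sum_{t:j_t=j}Z_t\le Y_j.$$
*The $Y_j$ are independent of one another and of all sizes and oracle coins. They satisfy $\mathbb E[Y_j]\le\gamma$ and $\mathbb E[e^{Y_j}]\le e^{2\gamma}$.*

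**Theorem 5.4.** *Let $K=1$. For every input and every $T$, Algorithm 1 satisfies*
$$R_T\le12\eta\Lambda\,\mathbb E[Q^*(T)]+\frac{5\,\mathsf{Est}_T}{\eta}.$$
*In particular:*

*(i) With $\eta$ as in (1), for every $T$,*
$$\mathbb E[Q(T)]\le(1+\delta)\,\mathbb E[Q^*(T)]+\mathcal O\Big(\frac{\mathsf{Est}_T}{\delta}\log\frac{2}{\delta p_{\min}}\Big).$$

*(ii) Given $T$ and $q\ge1$, there is a choice of $\eta$ such that every instance with $\mathbb E[Q^*(T)]\le q$ has*
$$R_T=\mathcal O\Big(\sqrt{q\,\mathsf{Est}_T\log(2q/p_{\min})}+\mathsf{Est}_T\Big).$$

*Proof sketch.* Apply Lemma 4.1 with $s=0$, and sum Lemma 5.3 over the misaligned rounds. The rounding errors contribute at most $10\eta\,\mathbb E[Q^*(T)]$. The exploration costs contribute at most $\gamma\,\mathbb E[Q^*(T)]$, since $Y_j$ is independent of whether the oracle still holds job $j$. The remaining terms are paid by the predictor. Appendix D gives the full proof. ∎

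The bound involves the oracle's queue only in round $T$. The queue may have been far longer earlier, and it need never have emptied. For a finite class, the additive term in (i) is the same constant at all times.

## 6 Multiple Servers with a Small Speed Advantage

**Wasted Rounds.** An attempt on the wrong job does useful work early. An attempt on the wrong server wastes capacity, and the oracle has no matching loss later. This waste is term $B_3$. Theorem 7.2 shows that it cannot be controlled by the oracle's queue length. We show here that an arbitrarily small speed advantage absorbs it.

The difficulty is that $\ell_t$ depends on the future, so $B_3$ cannot be evaluated round by round. We use the monotonicity of prices instead. The rounds whose price exceeds a given level form a final segment of time, and so maximal inequalities apply.

**Regret Analysis.**

**Lemma 6.1.** *If $\gamma\le1/12$ and $s\ge7\gamma$, Algorithm 1 satisfies*
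$$B_3\le6\gamma\,\mathbb E[Q(T)]+\frac{12\,\mathsf{Est}_T}{\eta}+4\Lambda.$$

**Theorem 6.2.** *Let $K\ge1$ and $\delta\in(0,1)$, and choose $\eta$ as in (1). For every input and every $T$,*
$$\mathbb E[Q(T)]\le(1+\delta)\,\mathbb E[Q_\delta^*(T)]+\mathcal O\Big(\frac{K\,\mathsf{Est}_T}{\delta}\log\frac{2K}{\delta p_{\min}}\Big).$$

*Proof sketch.* Bound $B_1$ and $B_2$ as for Theorem 5.4, and $B_3$ by Lemma 6.1. Then move $6\gamma\,\mathbb E[Q(T)]$ to the left side. Appendix D gives the full proof. ∎

Traffic slack supplies the speed advantage for free.

**Corollary 6.3.** *Suppose the queue starts empty, arrivals are i.i.d. $\mathrm{Bern}(\lambda)$, and an oblivious adversary chooses contexts with $p_j\ge\lambda+\epsilon$. With $\delta=\epsilon/2$,*
$$R_T\le\mathbb E[Q(T)]=\mathcal O\Big(\frac{K\,\mathsf{Est}_T}{\epsilon}\log\frac{2K}{\epsilon p_{\min}}\Big).$$
*In the logistic model this is*
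$$\mathcal O\Big(\frac{K^2d\log(2+ST)\,\big(S+\log(2K/\epsilon)\big)}{\epsilon}\Big).$$

Theorem 6.3 of Bae, Kang, and Lee (2026) treats $K$ and $\kappa$ as constants. Its proof has a smaller, linear dependence on $K$. It also has a factor $\kappa^2$, which can be exponential in $S$.

## 7 Lower Bounds

Both bounds hold for randomized policies that know $T$ and the entire input. The first shows that Theorem 5.4 is tight up to logarithmic factors.

**Theorem 7.1.** *Let $K=1$ and $9d\le q\le T$. There are an input with at most $q$ jobs and a class of $2^d$ logistic rate functions, each with $\|\theta^*\|_2\le d/\sqrt q$, such that every policy has*
$$R_T\ge\frac{\sqrt{dq}}{340}$$
*for some function in the class.*

Consequently, for fixed $S$ and $\max\{9d,d^2/S^2\}\le q\le T$, the minimax regret over single-server logistic instances with $\mathbb E[Q^*(T)]\le q$ is $\widetilde\Theta(\sqrt{dq})$.

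The second shows that Theorem 6.2 needs the speed advantage, even when all jobs are identical.

**Theorem 7.2.** *Fix $K\ge2$ and $d=S=1$. For all sufficiently large $T$ and every policy, there is a logistic instance with*
$$\mathbb E[Q^*(T)]\le1\qquad\text{and}\qquad\mathbb E[Q(T)]\ge T^{\frac12-\frac1{2K}}\,e^{-\mathcal O(\sqrt{\log T})}.$$

*Proof sketch.* Release a batch that the best server fails to finish only with probability about $T^{-1/2}$. For the oracle to fail, this server must be unlucky over all $T$ rounds. A learner that sees no difference between the servers gives some server only about $T/K$ attempts. If that server is the best, it is unlucky over these attempts with probability about $T^{-1/(2K)}$, and then about $\sqrt T$ jobs remain. Appendix E proves both theorems. ∎

## 8 Conclusion

Mistakes in job order are largely repaid, provided that job indices only decrease. With one server, their minimax cost is $\widetilde\Theta(\sqrt{dq})$ for an oracle backlog of $q$, with no assumption on the load. Mistakes in server choice can cost a power of $T$ even when the oracle's queue is short, but a small speed advantage absorbs them.

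Four questions remain: (i) attaining the optimal dependence on $d$ without tuning $\eta$ to $q$, (ii) finding the exact exponent in Theorem 7.2, (iii) finding the optimal dependence on $K$ in Theorem 6.2, and (iv) handling inputs that react to the learner.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Include in each system's history the record of which of its attempts were effective. Given that history, the residual size of a waiting job $j$ is $\mathrm{Geom}(p_j)$. Each effective attempt on $j$ therefore completes it with conditional probability $p_j$. Hence $\mathbb E[p_jN_j]$ is the probability that $j$ leaves the learner's queue before round $T$, and likewise for the oracle.

Jobs released in round $T$ are in both queues, and $\mathbb E[p_jG_j]=1$. It follows that
$$\mathbb E[Q(T)-Q_s^*(T)]=\mathbb E\sum_jp_j(N_j^*-N_j),\tag{2}$$
$$\mathbb E\sum_jp_j(G_j-N_j)\le\mathbb E[Q(T)],\qquad\mathbb E\sum_jp_j(G_j-N_j^*)\le\mathbb E[Q_s^*(T)].\tag{3}$$

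Define the price of job $j$ by $c_j:=\ell_{r_j}$. Both $\ell_t$ and $c_j$ are nondecreasing sequences in $[0,1]$. They have three further properties.

**(P1)** If the oracle serves $j$ in round $t$, then $c_j\le\ell_t$, since $r_j\le t$.

**(P2)** If the learner serves $j$ in round $t$, then $c_j=\ell_t\le L_t$. Indeed, the pair $(j,k_t)$ was waiting in every round $i\in[r_j,t]$ with an index of at least $L_t$. Thus $L_i\ge L_t$ in those rounds, and the minima defining $\ell_{r_j}$ and $\ell_t$ agree.

**(P3)** If the learner still holds $j$ in round $T$, then $c_j\ge U_j$, since $L_i\ge U_j$ for every $i\in[r_j,T)$.

By (P1), $\sum_jc_jN_j^*\le\sum_t\ell_t\xi_t$. By (P2), and because $\ell_t=0$ in idle rounds,
$$\sum_jc_jN_j=\sum_t\ell_t(1-I_t).\tag{4}$$
The coins $\xi_t$ are independent of the learner's system and have mean $1-s$. Substituting into (2) gives
$$\mathbb E[Q(T)-Q_s^*(T)]\le\mathbb E\sum_j(p_j-c_j)(N_j^*-N_j)+B_3.$$
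Jobs with $N_j=N_j^*$ contribute nothing. This includes every job completed in both systems. Two cases remain.

**(C1)** If $N_j<N_j^*$, the learner still holds $j$. By (P3) and $N_j^*\le G_j$, the job's term is at most $p_j\Phi_j(G_j-N_j)$. This bound is nonnegative, and its expectation given the learner's history is at most $\Phi_j$. These jobs contribute at most $B_1$.

**(C2)** If $N_j>N_j^*$, the oracle still holds $j$, and exactly $N_j-N_j^*$ misaligned rounds serve $j$. In each such round $t$, (P2) gives $c_j-p_j\le(L_t-\mu_t)^+$. These jobs contribute at most $B_2$.

Finally, $\sum_{t\in\mathcal M}\mu_t\le\sum_jp_j(G_j-N_j^*)$, and (3) completes the proof. ∎

### A.2 Proof of Proposition 4.2

CQB-Opt adds the bonus $\beta_{t-1}\|x\|_{V_{t-1}^{-1}}$ to its estimate of the rate. Here $V_{t-1}$ is the regularized design matrix, and $\beta_{t-1}\le\beta_T=\mathcal O(\sqrt{d\log T})$. We use two facts from Bae, Kang, and Lee (2026):

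- With probability at least $1-1/T$, the bonus bounds the estimation error for all $t\le T$ and all $x$ (their Lemma 5.1).
- The elliptical potential bound gives $\sum_t\min\{1,\|x_{j_t}\|^2_{V_{t-1}^{-1}}\}=\mathcal O(d\log T)$, summed over nonidle rounds.

On the event in the first fact, every $\Phi_j$ is zero and $L_t-\mu_t\le\min\{1,2\beta_T\|x_{j_t}\|_{V_{t-1}^{-1}}\}$. Fewer than $T$ jobs are released before round $T$, so
$$B_1\le1,\qquad\mathbb E\sum_t\big((L_t-\mu_t)^+\big)^2=\mathcal O(d^2\log^2T).$$
Lemma 4.1 gives $\mathbb E|\mathcal M|\le\mathbb E[Q^*(T)]/p_{\min}$. The Cauchy–Schwarz inequality now bounds $B_2$ as claimed, and $B_3=0$. ∎

## B Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Let $\mathcal L(f)$ be the product of the probabilities that $f$ assigns to the outcomes observed before round $T$, and let $\nu$ be the prior. The corresponding product for the posterior mean telescopes to $\int\mathcal L\,d\nu$. Since the Bernoulli divergence satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$,
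$$\mathbb E\sum_th_t^2\le\mathbb E\log\frac{\mathcal L(f^*)}{\int\mathcal L\,d\nu}.$$
For a finite class, the ratio is at most $|\mathcal F|$.

In the logistic model, let $\alpha=1/(1+2ST)$. The subset $(1-\alpha)\theta^*+\alpha\Theta^K$ of $\Theta^K$ has prior mass $\alpha^{Kd}$. On this subset, every logit is within $2\alpha S$ of its true value. The log-likelihood of an outcome is $1$-Lipschitz in the logit. Hence the logarithm of the ratio is at most
$$Kd\log(1/\alpha)+2\alpha ST\le Kd\log(1+2ST)+1.\qquad∎$$

### B.2 Proof of Lemma 5.2

Call a trial on $(j,k)$ *risky* if $e^{-2\eta}U_{jk}<p_{jk}$. For a trial in round $t$, put $h=|\sqrt{\hat f_t(x_j,k)}-\sqrt{p_{jk}}|$. A risky trial has $g\le h$. Conditionally on the past, it therefore satisfies
$$\mathbb P(\text{markdown})=\frac{g^2}{\eta^2}\,\mathbb P(\text{selection})\le\frac{h^2}{\eta^2}\,\mathbb P(\text{selection}).$$
When the pair is selected, $h=h_t$. Summing over all risky trials before round $T$, the expected number of risky markdowns is at most $\mathsf{Est}_T/\eta^2$.

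Fix a job $j$ and a server $k$ with $p_{jk}=p_j$. The index of this pair is at least $p_j$ until its first risky markdown. After $n$ risky markdowns it is at least $p_je^{-2\eta n}$, so $\Phi_j\le2\eta n$. Summing over jobs proves the lemma. ∎

### B.3 Proof of Lemma 5.3

**Three kinds of trials.** For a trial on $(j,k)$, write $v=\sqrt{U_{jk}}$ and $a=\sqrt{p_{jk}}$, and define $h$ as in Appendix B.2.

**(C1)** If $v-a\le4\eta v$, then $\eta\le1/40$ gives
$$v^2-a^2\le a^2\big((1-4\eta)^{-2}-1\big)\le10\eta a^2.$$

**(C2)** If $v-a\le4h$, then
$$v^2-a^2\le8ah+16h^2\le8\eta a^2+3h^2/\eta.$$

**(C3)** If neither condition holds, call the trial *exploratory*. In this case
$$g\ge(v-a)-\eta v-h\ge(v-a)/2.$$

Set $Z_t=L_t-\mu_t$ if the pair served in round $t$ was selected in an exploratory trial, and $Z_t=0$ otherwise. The first inequality of the lemma follows.

**Independent exploration costs.** The possible values of $v$ are $v_i=e^{-\eta i}$ for $i\ge0$. Call $(j,k,i)$ *eligible* if $v_i-a>4\eta v_i$. For an eligible triple, define
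$$o_{jki}:=\frac{4\eta^2}{(v_i-a)^2},\qquad z_{jki}:=v_i^2-a^2.$$
By (C3), an exploratory trial at this triple selects its pair with probability at most $o_{jki}/(1+o_{jki})$.

Implement each trial by drawing a uniform variable and selecting the pair if it is at most the selection probability. Give every eligible triple its own i.i.d. sequence of uniforms, used only for its exploratory trials. All other trials use one further sequence. The past determines which sequence is read next, so this construction preserves the law of the algorithm.

Let $\Gamma_{jki}$ be the length of the initial run of values at most $o_{jki}/(1+o_{jki})$ in the triple's sequence. It is geometric on $\{0,1,\dots\}$ with mean $o_{jki}$. If exploratory trial number $\Gamma_{jki}+1$ occurs at this triple, it causes a markdown, and the pair never returns to level $i$. Thus there are at most $\Gamma_{jki}$ exploratory selections there, and
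$$\sum_{t:j_t=j}Z_t\le Y_j:=\sum_{k,i:\ (j,k,i)\text{ eligible}}z_{jki}\Gamma_{jki}.$$
The stated independence holds by construction.

**Moments.** Fix $(j,k)$ and put $y_i=\log(v_i/a)$. Then
$$o_{jki}z_{jki}=4\eta^2\,\frac{v_i+a}{v_i-a}=4\eta^2\Big(1+\frac2{e^{y_i}-1}\Big).$$
The eligible $y_i$ are spaced $\eta$ apart and lie in $(4\eta,\frac12\log(1/p_{\min})]$. Comparing the sum with an integral,
$$\sum_io_{jki}z_{jki}\le2\eta\log\frac1{p_{\min}}+8\eta\int_{3\eta}^\infty\frac{dy}{e^y-1}\le8\eta\Lambda,$$
because the integral equals $-\log(1-e^{-3\eta})\le\log(1/\eta)$. Summing over $k$ gives $\mathbb E[Y_j]\le\gamma$.

For a single eligible triple, $z\le1$ and $oz\le2\eta\le1/20$. Therefore
$$\mathbb E[e^{z\Gamma}]=\frac1{1-o(e^z-1)}\le\frac1{1-(e-1)oz}\le e^{2oz}.$$
Multiplying over triples gives $\mathbb E[e^{Y_j}]\le e^{2\gamma}$. ∎

## C Proof of the Lemma in Section 6

We prove Lemma 6.1. Let $P:=\mathbb E\sum_t\ell_t$ and $\rho_j:=\min\{1,c_j/p_j\}$, with $c_j$ as in Appendix A.1. In a nonidle round, define
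$$w_t:=1-\frac{\mu_t}{p_{j_t}},\qquad\phi_t:=\Big(1-\frac{L_t}{p_{j_t}}\Big)^+.$$
Set both to zero in idle rounds. Given the past and the selected pair, $I_t$ is Bernoulli with mean $w_t$. In a nonidle round, $\phi_t\le\Phi_{j_t}$.

**Replacing $I_t$ by its mean.** Let $\zeta_t=I_t-2w_t-\eta$, and define $M_0=0$ and $M_t=(M_{t-1}+\zeta_t)^+$. Then $M_{T-1}$ is the largest sum of $\zeta_t$ over a possibly empty final segment of rounds. Since prices are nondecreasing,
$$\sum_t\ell_t\zeta_t=\int_0^1\sum_{t:\ell_t>u}\zeta_t\,du\le M_{T-1}.$$
The conditional mean of $e^{\zeta_t}$ is $(1+(e-1)w_t)e^{-2w_t-\eta}\le e^{-\eta}$. Hence $\mathbb E[e^{M_t}]\le1+e^{-\eta}\mathbb E[e^{M_{t-1}}]$, and induction gives $\mathbb E[e^{M_t}]\le1/(1-e^{-\eta})\le2/\eta$. By Jensen's inequality,
$$\mathbb E\sum_t\ell_tI_t\le2\,\mathbb E\sum_t\ell_tw_t+\eta P+2\Lambda.\tag{5}$$

**Splitting the mean waste.** Fix a nonidle round and write $j=j_t$. If $L_t\ge p_j$, then $w_t\le1-\mu_t/L_t$. Otherwise $w_t=(1-\mu_t/L_t)+(\mu_t/L_t)\phi_t$. Since $\ell_t\le L_t$, both cases give
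$$\ell_tw_t\le\frac{\ell_t}{L_t}(L_t-\mu_t)^++\mu_t\phi_t.$$

We also have $\ell_t/L_t\le\rho_j+\phi_t$. If $L_t\ge p_j$, this follows from (P2). If $L_t<p_j$, it follows from $\ell_t/L_t=c_j/p_j+(\ell_t/L_t)\phi_t$.

The term $(L_t-\mu_t)^+$ is nonzero only when $\mu_t<L_t$. Applying Lemma 5.3 in that case yields
$$\ell_tw_t\le10\eta\ell_t+\frac{3h_t^2}{\eta}+\rho_jZ_t+\phi_tZ_t+\mu_t\phi_t.\tag{6}$$

**The shortfall terms.** The value $\phi_t$ is determined before the service outcome, and each job departs at most once. Thus
$$\mathbb E\sum_t\mu_t\phi_t=\mathbb E\sum_tD(t)\phi_t\le B_1.\tag{7}$$

For an eligible triple, let $\mathcal A_{jki}$ be the event that $(j,k)$ has a trial at level $i$ before round $T$. The triple's uniforms are not read before its first trial, so $\mathcal A_{jki}$ is independent of $\Gamma_{jki}$. At that trial, $v_i^2$ is the largest index of job $j$. Hence $\Phi_j\ge(1-v_i^2/p_j)^+$ on $\mathcal A_{jki}$. Summing over eligible triples,
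$$\mathbb E\sum_t\phi_tZ_t\le\sum_{j,k,i}\mathbb P(\mathcal A_{jki})\Big(1-\frac{v_i^2}{p_j}\Big)^+o_{jki}z_{jki}\le\sum_j\mathbb E[\Phi_j]\,\mathbb E[Y_j]\le\gamma B_1.\tag{8}$$

**The exploration term.** We have $\sum_t\rho_{j_t}Z_t\le\sum_j\rho_jY_j$. The variables $X_j:=Y_j-3\gamma p_jG_j$ are independent. Since $\mathbb E[p_jG_j]=1$, $\mathbb E[(p_jG_j)^2]\le2$, and $\gamma\le1/12$,
$$\mathbb E[e^{X_j}]\le e^{2\gamma}(1-3\gamma+9\gamma^2)\le1.$$
By the definition of $\rho_j$,
$$\sum_j\rho_jX_j=\int_0^1\sum_{j:\,p_j>u,\ c_j>u}\frac{X_j}{p_j}\,du.$$

Fix $u$ and put $\bar u=\max\{u,p_{\min}\}$. The jobs with $p_j>u$ form a deterministic list in release order. Those that also have $c_j>u$ form a final segment of this list. Every job in the list has $\bar u/p_j\le1$, so $\mathbb E[e^{\bar uX_j/p_j}]\le1$ by Jensen's inequality.

Reading the list backward, the products of these exponentials form a nonnegative supermartingale. By Ville's inequality, the largest final-segment sum of $X_j/p_j$ exceeds $y>0$ with probability at most $e^{-\bar uy}$. Its mean is therefore at most $1/\bar u$. Integrating over $u$,
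$$\mathbb E\sum_j\rho_jX_j\le1+\log(1/p_{\min})\le\Lambda.$$
Next, $\rho_jp_jG_j\le c_jN_j+p_j(G_j-N_j)$. By (3) and (4),
$$\mathbb E\sum_j\rho_jY_j\le\Lambda+3\gamma\big(P+\mathbb E[Q(T)]\big).\tag{9}$$

**Combining the bounds.** Sum (6) over $t$, and apply (7)–(9) and Lemma 5.2. This gives
$$\mathbb E\sum_t\ell_tw_t\le(10\eta+3\gamma)P+3\gamma\,\mathbb E[Q(T)]+\frac{6\,\mathsf{Est}_T}{\eta}+\Lambda.$$
After substitution into (5), the coefficient of $P$ is $21\eta+6\gamma\le7\gamma\le s$. Subtracting $sP$ proves the lemma. ∎

## D Regret Analyses

### D.1 Proof of Theorem 5.4

For now, allow any $K$ and $s$. Let $\mathcal X_T^*$ be the set of jobs held by the slowed oracle in round $T$. By Lemmas 4.1 and 5.3,
$$B_2\le10\eta\,\mathbb E[Q_s^*(T)]+\frac{3\,\mathsf{Est}_T}{\eta}+\mathbb E\sum_jY_j\mathbf 1\{j\in\mathcal X_T^*\}.$$
The set $\mathcal X_T^*$ is a function of the sizes and the oracle's coins, so it is independent of each $Y_j$. The last term is therefore at most $\gamma\,\mathbb E[Q_s^*(T)]$. Using $10\eta\le\gamma/2$ and Lemma 5.2,
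$$B_1+B_2\le\frac{3\gamma}2\,\mathbb E[Q_s^*(T)]+\frac{5\,\mathsf{Est}_T}{\eta}.\tag{10}$$

For $K=1$ and $s=0$, we have $B_3=0$ and $3\gamma/2=12\eta\Lambda$. This proves the main inequality, and (1) gives part (i).

For part (ii), put $\Lambda_q=\log(40q/p_{\min})$ and
$$\eta=\min\Big\{\frac1{40},\sqrt{\frac{\mathsf{Est}_T}{q\Lambda_q}}\Big\}.$$
Since $\mathsf{Est}_T\ge1$, we have $\Lambda\le2\Lambda_q$. Hence $R_T\le29\sqrt{q\,\mathsf{Est}_T\Lambda_q}+200\,\mathsf{Est}_T$. ∎

### D.2 Proof of Theorem 6.2

Take $s=\delta$. Since $\gamma\le\delta/15$, Lemma 6.1 applies. Together with Lemma 4.1 and (10), it gives
$$(1-6\gamma)\,\mathbb E[Q(T)]\le\Big(1+\frac{3\gamma}2\Big)\mathbb E[Q_\delta^*(T)]+\frac{17\,\mathsf{Est}_T}{\eta}+4\Lambda.$$
We have $1-6\gamma\ge1/2$ and $(1+3\gamma/2)/(1-6\gamma)\le1+15\gamma\le1+\delta$. Also, $8\Lambda\le\gamma/\eta\le\mathsf{Est}_T/\eta$. Thus
$$\mathbb E[Q(T)]\le(1+\delta)\,\mathbb E[Q_\delta^*(T)]+\frac{35\,\mathsf{Est}_T}{\eta}.$$
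Substituting (1) finishes the proof. ∎

### D.3 Proof of Corollary 6.3

With $\delta=\epsilon/2$, the slowed oracle serves at rate at least $\lambda+\epsilon/2$ whenever its queue is nonempty. Its queue is therefore stochastically dominated by the stationary queue with $\mathrm{Bern}(\lambda)$ arrivals and $\mathrm{Bern}(\lambda+\epsilon/2)$ service. That queue has mean $\lambda(1-\lambda)/(\epsilon/2)\le1/(2\epsilon)$. Apply Theorem 6.2 conditionally on the input and then average. The logistic bound follows from Lemma 5.1. ∎

## E Proofs for Section 7

### E.1 Proof of Theorem 7.1

Let $n=\lfloor q/(9d)\rfloor\ge q/(18d)$, $H=8nd$, and $\Delta=1/(40\sqrt n)$. In round $T-H$, release $n$ jobs with context $e_i$ for each $i\in[d]$, together with $H$ reference jobs with context $0$. There are $9nd\le q$ jobs and $H$ service rounds.

Draw $\sigma\in\{-1,1\}^d$ uniformly and set $\theta_i^*=\sigma_i\log\frac{1+2\Delta}{1-2\Delta}$. Jobs of type $i$ have rate $1/2+\sigma_i\Delta$, and reference jobs have rate $1/2$. Also, $\|\theta^*\|_2\le5\Delta\sqrt d\le d/\sqrt q$.

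Let $n_i$ be the number of attempts a policy makes on type $i$, and let $W_i$ be the total size of that type. Given $\sigma$, the policy's expected number of departures is at most
$$\frac H2+\Delta\sum_i\sigma_i\,\mathbb E_\sigma[n_i],\tag{11}$$
with equality if it never idles. By Minkowski's inequality, any sum $W$ of geometric sizes satisfies $\mathbb E[W^2]\le2(\mathbb E W)^2$.

**The oracle.** The reference jobs need at least $H$ attempts, so the oracle never idles and never serves a type with $\sigma_i=-1$. It spends $\min\{H,W_+\}$ rounds on the other types, where $W_+=\sum_{i:\sigma_i=1}W_i$. We have $\min\{H,w\}\ge w-w^2/(4H)$ and $\mathbb E_\sigma[W_+]\le H/4$. Therefore
$$\mathbb E_\sigma[\min\{H,W_+\}]\ge\tfrac78\,\mathbb E_\sigma[W_+].$$
The average of $\mathbb E_\sigma[W_+]$ over $\sigma$ is $nd/(1+2\Delta)$. So the oracle has at least $H/2+\frac34\Delta nd$ departures on average.

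**The learner.** Fix $i$ and all signs other than $\sigma_i$. The count $n_i\le W_i$ is a function of the job sizes and the learner's random seed. Put $a=1/2+\Delta$ and $b=1/2-\Delta$. Summing a geometric series gives
$$\chi^2\big(\mathrm{Geom}(a)\,\|\,\mathrm{Geom}(b)\big)=\frac{a^3}{b(a-b^2)}-1=\frac{4\Delta^2}{b(a-b^2)}\le40\Delta^2.$$
Only $n$ sizes change law when $\sigma_i$ is flipped. By the Cauchy–Schwarz inequality,
$$\mathbb E_+[n_i]-\mathbb E_-[n_i]\le\sqrt{\mathbb E_-[W_i^2]}\sqrt{(1+40\Delta^2)^n-1}\le3n\sqrt{e^{1/40}-1}\le\frac n2.$$
Averaging (11) over $\sigma$, the learner has at most $H/2+\frac14\Delta nd$ departures.

The average regret is thus at least $\Delta nd/2=d\sqrt n/80\ge\sqrt{dq}/340$, and some $\sigma$ attains this bound. ∎

### E.2 Proof of Theorem 7.2

Put
$$H=T-1,\qquad n=\Big\lceil\frac H2+2\sqrt H\Big\rceil,\qquad\Delta=\frac{\frac12\sqrt{\log H}+3}{\sqrt H}.$$
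Release $n$ jobs with context $x=1$ in round $1$. Under $\mathbb P_0$, all servers have rate $1/2$. Under $\mathbb P_k$, server $k$ has rate $1/2+\Delta$ and the others have rate $1/2$. For large $T$, these are logistic instances with $S=1$.

**The oracle.** Under $\mathbb P_k$, $Q^*(T)$ has the law of $(n-\mathrm{Bin}(H,1/2+\Delta))^+$. The binomial mean exceeds $n$ by at least $a:=\frac12\sqrt{H\log H}$. Hoeffding's inequality gives
$$\mathbb E_k[Q^*(T)]\le\int_a^\infty e^{-2y^2/H}\,dy\le\frac H{4a}e^{-2a^2/H}=\frac1{2\sqrt{\log H}}\le1.$$

**The learner.** In each idle round, add a fictitious attempt on server $1$, which the policy ignores. Let $W$ be the number of successes in all $H$ attempts, so that $Q(T)\ge n-W$. Under $\mathbb P_0$, we have $W\sim\mathrm{Bin}(H,1/2)$. The event
$$\mathcal A=\{H/2\le W\le H/2+\sqrt H\}$$
therefore has $\mathbb P_0(\mathcal A)\ge1/2-e^{-2}>1/3$. On this event, $Q(T)\ge\sqrt H$.

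Let $\mathcal L_k$ be the likelihood ratio of the whole history under $\mathbb P_k$ relative to $\mathbb P_0$. Each attempt contributes a factor to exactly one of these ratios. Whatever the policy, on $\mathcal A$ we have
$$\prod_{k=1}^K\mathcal L_k=(1+2\Delta)^W(1-2\Delta)^{H-W}\ge(1-4\Delta^2)^{H/2}.$$
By the inequality of arithmetic and geometric means,
$$\frac1K\sum_{k=1}^K\mathbb E_k[Q(T)]\ge\sqrt H\;\mathbb E_0\Big[\mathbf 1_{\mathcal A}\,\frac1K\sum_{k=1}^K\mathcal L_k\Big]\ge\frac{\sqrt H}{3}\,(1-4\Delta^2)^{H/(2K)}.$$
Finally, $2H\Delta^2=\frac12\log H+\mathcal O(\sqrt{\log H})$ and $H\Delta^4\to0$. The right side is therefore $T^{1/2-1/(2K)}e^{-\mathcal O(\sqrt{\log T})}$, and at least one $k$ attains this bound. ∎
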